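\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\liea}{\mathfrak{g}}
\newcommand{\op}[1]{\mathring{#1}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ou}{\mathring{\mathbf{u}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the discrete-time PMP on Lie groups]
{A short proof of the discrete-time Pontryagin maximum principle on matrix Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

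\begin{abstract}
We give a short and self-contained proof of the discrete-time Pontryagin maximum principle of Phogat, Chatterjee and Banavar. That theorem concerns finite-horizon problems on matrix Lie groups with a fixed initial state, convex control sets, pointwise inequality constraints on the states, and integration steps lying in an exponential chart. We obtain the multipliers by separating one convex set from an orthant, and define the adjoint variables as derivatives of the remaining Lagrangian cost. The adjoint equations, the transversality conditions and the Hamiltonian gradient condition then follow from the chain rule. The proof needs no tents, embedding theorem, nonsmooth calculus or Euclidean maximum principle, and it works for merely differentiable data on any finite-dimensional Lie group.
\end{abstract}

\maketitle

\section{Introduction}

The Pontryagin maximum principle (PMP) attaches to an optimal trajectory an adjoint trajectory that runs backward in time, and so turns the search for optimal controls into a boundary value problem. Structure-preserving discretizations of mechanical systems, such as the attitude dynamics of a spacecraft, produce recursions on Lie groups. For such recursions Phogat, Chatterjee and Banavar \cite[Theorem 2.5]{PCB} established a PMP that allows constraints on both states and controls. The purpose of this article is to prove their theorem by elementary means.

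The proof in \cite{PCB} parametrizes whole trajectories by the logarithms of their increments. It applies a multiplier theorem from Boltyanskii's method of tents \cite{Bol}, verifies that a family of cones is inseparable, carries the resulting conditions back to the group, and checks that they do not depend on coordinates. Two later works treat general manifolds. Kipka and Gupta \cite{KG} allow locally Lipschitz costs, and handle state constraints through exact penalization and nonsmooth analysis. Assif, Chatterjee and Banavar \cite{ACB}, whose proof is the simplest earlier one known to us, also allow frequency constraints and more general control sets. They embed the manifold by Whitney's theorem, extend the data to the ambient space, construct tents for the state constraints, invoke the Euclidean PMP of \cite{PC}, and pull the result back. In that approach the existence of multipliers still rests on the method of tents.

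For the problem of \cite{PCB} two observations replace this machinery. First, the controls determine the states, so the dynamics need not be imposed as equality constraints. What remains is a list of inequalities on a convex set, and a separating hyperplane supplies their multipliers. Second, once these multipliers are known, the adjoint variables can be written down. They are the derivatives of the remaining Lagrangian cost with respect to the logarithm of the group increment and the next Euclidean state. The Hamiltonian of \cite{PCB} is exactly the expression that the chain rule then produces.

Both ideas have classical origins. The first leads to John's multiplier rule \cite{John}, whose standard proof by separation we include; see \cite{Blot} for the rule under weak differentiability hypotheses. The second is the interpretation of costates as sensitivities \cite{BH}, developed on Lie groups in \cite{TL}. Euclidean discrete-time maximum principles are derived from a multiplier rule and the chain rule in \cite{Shv}, and by differentiating the cost with respect to the controls in \cite{DH}. On manifolds the closest argument is that of \cite[Theorem 2.2]{KG}, which eliminates the states in a problem without state constraints and builds the costates as sums of pulled-back covectors. Our contribution is to arrange these ideas into a direct proof of the full constrained theorem, in which the only geometric computation is the differentiation of two identities on the group.

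The problem and the theorem are stated in \S\ref{sec:main}, the proof occupies \S\ref{sec:proof}, and \S\ref{sec:ex} illustrates the construction. Appendix \ref{app:cor} treats terminal equality constraints, which are not part of the main theorem, and Appendix \ref{app:sep} recalls the proof of the separation fact that we use.

\section{Background and Main Results}\label{sec:main}

A rigid body with attitude $R_t\in\mathrm{SO}(3)$, whose angular velocity is held at $\omega_t$ for a time $h$, moves to $R_{t+1}=R_t\exp(h\hat\omega_t)$, while the applied torque updates $\omega_t$ in $\R^3$. The systems below share this division into a group part and a Euclidean part.

Let $G$ be a finite-dimensional Lie group, for instance a matrix Lie group, with identity $e$ and Lie algebra $\liea$. Fix a horizon $N\ge1$ and write $[n]:=\{0,\dots,n\}$. The states $(q_t,x_t)\in G\times\R^{n_x}$ respond to controls $u_t\in\R^{n_u}$ according to
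\begin{equation}\label{eq:sys}
\begin{cases}
q_{t+1}=q_t\,s_t(q_t,x_t),\\
x_{t+1}=f_t(q_t,x_t,u_t),
\end{cases}
\quad t\in[N-1],\qquad (q_0,x_0)=(\bar q_0,\bar x_0),
\end{equation}
where $s_t:G\times\R^{n_x}\to G$, $f_t:G\times\R^{n_x}\times\R^{n_u}\to\R^{n_x}$ and the initial state are given. For real-valued costs $c_t$, maps $g_t:G\times\R^{n_x}\to\R^{n_t}$ and sets $\U_t\subset\R^{n_u}$, we consider the problem
\begin{equation}\label{eq:ocp}
\begin{aligned}
\underset{\vu=(u_0,\dots,u_{N-1})}{\text{minimize}}\quad
& J(\vu):=\sum_{t=0}^{N-1}c_t(q_t,x_t,u_t)+c_N(q_N,x_N)\\
\text{subject to}\quad&
\begin{cases}
\text{the dynamics \eqref{eq:sys}},\\
u_t\in\U_t & \text{for } t\in[N-1],\\
g_t(q_t,x_t)\le0 & \text{for } t=1,\dots,N.
\end{cases}
\end{aligned}
\end{equation}
Vector inequalities, whether strict or not, are meant in every entry. A controller $\vu$ and its trajectory are \emph{admissible} if they meet these constraints.

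\begin{assumption}\label{ass}
We impose the following throughout.
\begin{enumerate}[label=(A-\roman*),leftmargin=*,widest=iii]
\item\label{A1} The maps $s_t,f_t,g_t,c_t,c_N$ are (Fr\'echet) differentiable.
\item\label{A2} The exponential map takes some open set $\mathcal O\subset\liea$ diffeomorphically onto an open subset of $G$, and $s_t(q_t,x_t)\in\exp(\mathcal O)$ along admissible trajectories. We denote its inverse by $\log:\exp(\mathcal O)\to\mathcal O$.
\item\label{A3} Each $\U_t$ is convex (not necessarily closed).
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{PCB}, with smoothness relaxed to differentiability.

Let $\Phi_q(r):=qr$ denote left translation. For a real function $\varphi$ of $q\in G$, and possibly of other variables, we abbreviate the left-trivialized derivative by
\[
\partial_q\varphi:=T_e^*\Phi_q(\D_q\varphi)\in\liea^*.
\]
Thus $\partial_q\varphi$ is the derivative of $r\mapsto\varphi(qr)$ at $r=e$. For $s\in G$, the map $\Ad_s:\liea\to\liea$ is the derivative of $r\mapsto srs^{-1}$ at $r=e$, and $\Ad_s^*\rho:=\rho\circ\Ad_s$ for $\rho\in\liea^*$.

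\begin{theorem}[Discrete-time PMP; cf.\ {\cite[Theorem 2.5]{PCB}}]\label{thm}
Under Assumption \ref{ass}, suppose that $\ou=(\op u_t)_{t=0}^{N-1}$ solves \eqref{eq:ocp} and generates the states $(\op q_t,\op x_t)_{t=0}^N$. For $\nu\in\R$, $\zeta\in\liea^*$ and $\xi\in(\R^{n_x})^*$ let
\begin{equation}\label{eq:ham}
H^\nu(t,\zeta,\xi,q,x,u):=\nu c_t(q,x,u)+\ip{\zeta}{\log s_t(q,x)}+\ip{\xi}{f_t(q,x,u)}.
\end{equation}
Then there are $(\zeta^t,\xi^t)\in\liea^*\times(\R^{n_x})^*$ for $t\in[N-1]$, covectors $\mu^t\in(\R^{n_t})^*$ for $t=1,\dots,N$, and $\nu\in\{-1,0\}$ that satisfy the conditions below, where
\begin{gather*}
\op\gamma_t:=(t,\zeta^t,\xi^t,\op q_t,\op x_t,\op u_t),\qquad
\op s_t:=\op q_t^{-1}\op q_{t+1},\\
\rho^t:=\bigl(\D\log(\op s_t)\circ T_e\Phi_{\op s_t}\bigr)^*(\zeta^t).
\end{gather*}
\begin{enumerate}[label={\rm(MP-\roman*)},leftmargin=*,widest=iii]
\item\label{MP1} State and adjoint dynamics: for $t\in[N-1]$,
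\[
\op q_{t+1}=\op q_t\exp\bigl(\D_\zeta H^\nu(\op\gamma_t)\bigr),\qquad
\op x_{t+1}=\D_\xi H^\nu(\op\gamma_t),
\]
and for $t=1,\dots,N-1$,
\begin{align*}
\rho^{t-1}&=\Ad^*_{\exp(-\D_\zeta H^\nu(\op\gamma_t))}\rho^t
+\partial_qH^\nu(\op\gamma_t)+\partial_q(\mu^tg_t)(\op q_t,\op x_t),\\
\xi^{t-1}&=\D_xH^\nu(\op\gamma_t)+\D_x(\mu^tg_t)(\op q_t,\op x_t).
\end{align*}
\item\label{MP2} Transversality:
\begin{align*}
\rho^{N-1}&=\partial_q(\nu c_N+\mu^Ng_N)(\op q_N,\op x_N),\\
\xi^{N-1}&=\D_x(\nu c_N+\mu^Ng_N)(\op q_N,\op x_N).
\end{align*}
\item\label{MP3} Non-positive gradient of the Hamiltonian:
\[
\ip{\D_uH^\nu(\op\gamma_t)}{w-\op u_t}\le0\quad\text{for all } w\in\U_t \text{ and } t\in[N-1].
\]
\item\label{MP4} Complementary slackness: $\mu^t_j\,g_t^j(\op q_t,\op x_t)=0$ for all $t$ and $j$.
\item\label{MP5} Non-positivity: $\mu^t\le0$ for all $t$.
\item\label{MP6} Non-triviality: $(\nu,\mu^1,\dots,\mu^N)\neq0$. In particular $\nu$, the $\mu^t$ and the $(\zeta^t,\xi^t)$ are not all zero.
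\end{enumerate}
\end{theorem}

With a different source of multipliers, the same construction covers the terminal constraints of \cite[Corollary 2.7]{PCB}, including a fixed final state.

\begin{corollary}\label{cor}
Add to \eqref{eq:ocp} the constraint $(q_N,x_N)\in M_{\mathrm{fin}}$, where $M_{\mathrm{fin}}$ is an immersed submanifold of $G\times\R^{n_x}$ without boundary. Suppose that Assumption \ref{ass} holds with continuously differentiable maps in \ref{A1}. Then every solution admits $\nu\in\{-1,0\}$, $\mu^t$ and $(\zeta^t,\xi^t)$, not all zero, such that \ref{MP1} and \ref{MP3}--\ref{MP5} hold and the covector
\[
\bigl(\rho^{N-1}\circ T_{\op q_N}\Phi_{\op q_N^{-1}},\ \xi^{N-1}\bigr)
-\D(\nu c_N+\mu^Ng_N)(\op q_N,\op x_N)
\]
vanishes on $T_{(\op q_N,\op x_N)}M_{\mathrm{fin}}$.
\end{corollary}

\section{Proof of the Maximum Principle (Theorem \ref{thm})}\label{sec:proof}

\noindent\textbf{Outline.} Step (I) finds $\nu$ and the $\mu^t$, Step (II) defines the adjoint variables, and Step (III) reads off the remaining conditions. Besides the chain rule we use only the following case of the separating hyperplane theorem, proved in Appendix \ref{app:sep}.

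\begin{fact}\label{fact}
If a convex set $C\subset\R^m$ contains a vector $\le0$ but no vector $<0$, then some nonzero row vector $\lambda\le0$ satisfies $\lambda z\le0$ for all $z\in C$.
\end{fact}

\subsection{Step (I). The multipliers}

By \eqref{eq:sys}, the states are differentiable functions of $\vu\in(\R^{n_u})^N$. Hence so is
\[
F(\vu):=\bigl(J(\vu)-J(\ou),\ g_1(q_1,x_1),\ \dots,\ g_N(q_N,x_N)\bigr).
\]
With $\U:=\U_0\times\dots\times\U_{N-1}$, the set
\[
C:=\{F(\ou)+\D F(\ou)(\vw-\ou)\mid\vw\in\U\}
\]
is convex and contains $F(\ou)\le0$. It contains no $z<0$. Indeed, the corresponding $\vw$ would give
\[
F\bigl(\ou+\varepsilon(\vw-\ou)\bigr)=(1-\varepsilon)F(\ou)+\varepsilon z+o(\varepsilon)<0
\]
for small $\varepsilon>0$, so that $\ou+\varepsilon(\vw-\ou)\in\U$ would be admissible and cheaper than $\ou$.

Take $\lambda=(\nu,\mu^1,\dots,\mu^N)$ from Fact \ref{fact}, and scale it by a positive number so that $\nu\in\{-1,0\}$. This gives \ref{MP5} and \ref{MP6}. The products $\lambda_iF_i(\ou)$ are non-negative and their sum is non-positive, so each is zero, which is \ref{MP4}. The inequality $\lambda z\le0$ on $C$ now reads
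\begin{equation}\label{eq:vi}
\D(\lambda F)(\ou)(\vw-\ou)\le0\quad\text{for all }\vw\in\U.
\end{equation}

\subsection{Step (II). The adjoint variables}

Let $V_t(q,x)$ be the Lagrangian cost incurred from time $t$ on, when the system starts at $(q,x)$ and the controls $\op u_t,\dots,\op u_{N-1}$ are applied. Explicitly, define backward in time
\begin{align}
V_N&:=\nu c_N+\mu^Ng_N,\label{eq:VN}\\
Q_t(q,x,u)&:=\nu c_t(q,x,u)+V_{t+1}\bigl(q\,s_t(q,x),f_t(q,x,u)\bigr),&&0\le t<N,\label{eq:Q}\\
V_t(q,x)&:=Q_t(q,x,\op u_t)+\mu^tg_t(q,x),&&1\le t<N.\label{eq:V}
\end{align}
No optimization is involved here, so these functions are differentiable. For $t\in[N-1]$ and $(q,a,y)\in G\times\liea\times\R^{n_x}$ put
\[
W_t(q,a,y):=V_{t+1}(q\exp a,\,y),\qquad p_t:=(\op q_t,\log\op s_t,\op x_{t+1}),
\]
and define
\begin{equation}\label{eq:def}
\zeta^t:=\D_aW_t(p_t),\qquad \xi^t:=\D_yW_t(p_t)=\D_xV_{t+1}(\op q_{t+1},\op x_{t+1}).
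\end{equation}
Since $\op q_{t+1}=\op q_t\op s_t$, for $r\in G$ near $e$ we have
\begin{align*}
V_{t+1}(\op q_{t+1}r,\ \op x_{t+1})&=W_t\bigl(\op q_t,\ \log(\op s_tr),\ \op x_{t+1}\bigr),\\
W_t(\op q_tr,\ \log\op s_t,\ \op x_{t+1})&=V_{t+1}\bigl(\op q_{t+1}(\op s_t^{-1}r\op s_t),\ \op x_{t+1}\bigr).
\end{align*}
Differentiating these two identities at $r=e$ gives, in turn,
\begin{equation}\label{eq:rho}
\partial_qV_{t+1}(\op q_{t+1},\op x_{t+1})=\rho^t,\qquad
\partial_qW_t(p_t)=\Ad^*_{\op s_t^{-1}}\rho^t.
\end{equation}

\subsection{Step (III). The chain rule}

Near $(\op q_t,\op x_t)$ the map $s_t$ takes its values in the open set $\exp(\mathcal O)$, so there
\[
Q_t(q,x,u)=\nu c_t(q,x,u)+W_t\bigl(q,\ \log s_t(q,x),\ f_t(q,x,u)\bigr).
\]
The three partial derivatives of $W_t$ at $p_t$ are $\Ad^*_{\op s_t^{-1}}\rho^t$, $\zeta^t$ and $\xi^t$. Applying the chain rule at $(\op q_t,\op x_t,\op u_t)$ and comparing with \eqref{eq:ham}, we get
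\begin{equation}\label{eq:key}
\begin{gathered}
\partial_qQ_t=\Ad^*_{\op s_t^{-1}}\rho^t+\partial_qH^\nu(\op\gamma_t),\\
\D_xQ_t=\D_xH^\nu(\op\gamma_t),\qquad
\D_uQ_t=\D_uH^\nu(\op\gamma_t).
\end{gathered}
\end{equation}
By \eqref{eq:def} and \eqref{eq:rho}, the pair $(\rho^{t-1},\xi^{t-1})$ equals $(\partial_qV_t,\D_xV_t)$ at $(\op q_t,\op x_t)$ for $t=1,\dots,N$. The remaining assertions now follow.

\begin{itemize}[leftmargin=*]
\item \textbf{State and adjoint dynamics \ref{MP1}.} We have $\D_\zeta H^\nu(\op\gamma_t)=\log\op s_t$ and $\D_\xi H^\nu(\op\gamma_t)=f_t(\op q_t,\op x_t,\op u_t)$. Thus the state equations are \eqref{eq:sys}, and $\exp(-\D_\zeta H^\nu(\op\gamma_t))=\op s_t^{-1}$. Applying $\partial_q$ and $\D_x$ to \eqref{eq:V} and substituting \eqref{eq:key} gives the two adjoint equations.

\item \textbf{Transversality \ref{MP2}.} Apply $\partial_q$ and $\D_x$ to \eqref{eq:VN}.

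\item \textbf{Non-positive gradient \ref{MP3}.} Replace the entry $\op u_t$ of $\ou$ by $u$ and keep the other entries. The states up to time $t$ do not change, so $\lambda F$ equals $Q_t(\op q_t,\op x_t,u)$ plus a term independent of $u$. By \eqref{eq:key}, $\D_{u_t}(\lambda F)(\ou)=\D_uH^\nu(\op\gamma_t)$. Now use \eqref{eq:vi} with $\vw$ obtained from $\ou$ by replacing $\op u_t$ by $w\in\U_t$.
\end{itemize}
Theorem \ref{thm} is proved.\qed

\begin{remark}
The proof uses \ref{A1} and \ref{A2} only at the points of the optimal trajectory, and it uses only local optimality of $\ou$. The adjoint variables are defined intrinsically by \eqref{eq:def}, so there is no dependence on coordinates to rule out.
\end{remark}

\section{Example}\label{sec:ex}

Step (II) can give the adjoint variables without solving the adjoint recursion. Consider a spacecraft with unit spherical inertia,
\[
R_{t+1}=R_t\exp(h\hat\omega_t),\qquad\omega_{t+1}=\omega_t+hu_t,
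\]
on $\mathrm{SO}(3)\times\R^3$, where $h>0$ and $\hat\omega v:=\omega\times v$. Take convex torque sets $\U_t$, a target attitude $R_f$, and
\[
c_t=\tfrac12|u|^2,\qquad c_N=-\tr(R_f^\top R),\qquad g_t=\tfrac12(|\omega|^2-d^2).
\]
If $|\omega_0|\le d$ and $hd<\pi$, then \ref{A2} holds with $\mathcal O=\{\hat v\mid |v|<\pi\}$.

Starting from $(R,\op\omega_t)$ at time $t$, the optimal torques lead to the final attitude $R\op R_t^\top\op R_N$. Hence $V_t(R,\op\omega_t)$ is $-\nu\tr(R_f^\top R\op R_t^\top\op R_N)$ plus a constant, and \eqref{eq:rho} yields
\[
\ip{\rho^{t-1}}{X}=-\nu\tr\bigl(R_f^\top\op R_tX\op R_t^\top\op R_N\bigr)
\quad\text{for } X\in\mathfrak{so}(3),\ t=1,\dots,N.
\]
Substituting $\op R_{t+1}=\op R_t\op s_t$ shows that $\rho^{t-1}=\Ad^*_{\op s_t^{-1}}\rho^t$, in agreement with \ref{MP1}. If $\nu=-1$, then \ref{MP3} says that $\op u_t$ is the point of $\U_t$ nearest to $h(\xi^t)^\top$.

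\appendix

\section{Proof of Corollary \ref{cor}}\label{app:cor}

An immersion is locally an embedding. So near $(\op q_N,\op x_N)$ there is a submersion $b$ into a Euclidean space whose zero set contains that point, lies in $M_{\mathrm{fin}}$, and has the same tangent space there as $M_{\mathrm{fin}}$. The map $B(\vu):=b(q_N,x_N)$ is continuously differentiable on an open ball $Z$ about $\ou$.

It would not suffice to apply Theorem \ref{thm} to the inequalities $b\le0$ and $-b\le0$: equal multipliers for the two, with all others zero, satisfy its conclusion trivially. We therefore replace the separation in Step (I) by McShane's penalty argument \cite{McS}. With $F$ and $\U$ as before, we claim that some unit row vector $(\lambda,\sigma)$ satisfies
\begin{equation}\label{eq:eq}
\lambda\le0,\qquad\lambda_iF_i(\ou)=0\ \text{ for all } i,\qquad
\D(\lambda F+\sigma B)(\ou)(\vw-\ou)\le0
\end{equation}
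for all $\vw\in\U$.

Let $P$ be the convex hull of $\ou$ and finitely many points of $\U\cap Z$. For $k\ge1$, obtain $F^k$ from $F$ by adding $1/k+|\vu-\ou|^2$ to its first entry. Put $E^k:=((F^k)^+,B)$, where ${}^+$ denotes the entrywise positive part. By optimality of $\ou$, the map $E^k$ has no zero on $P$. Let $\vu^k$ minimize the continuously differentiable function $|E^k|^2$ on the compact set $P$. Since $|E^k(\vu^k)|\le|E^k(\ou)|=1/k$, every cluster point $\vu$ of $(\vu^k)$ is admissible and satisfies $J(\vu)+|\vu-\ou|^2\le J(\ou)$. Hence $\vu^k\to\ou$.

Put $(\lambda^k,\sigma^k):=-E^k(\vu^k)^\top/|E^k(\vu^k)|$. Then $\lambda^k\le0$, and $\lambda^k_i=0$ for large $k$ whenever $F_i(\ou)<0$. Minimality on the convex set $P$ gives
\[
\bigl(\lambda^k\D F^k(\vu^k)+\sigma^k\D B(\vu^k)\bigr)(\vw-\vu^k)\le0\quad\text{for all }\vw\in P.
\]
As $\D F^k(\vu^k)\to\D F(\ou)$ and $\D B(\vu^k)\to\D B(\ou)$, any cluster point of $(\lambda^k,\sigma^k)$ satisfies \eqref{eq:eq} on $P$. The closed subsets of the unit sphere defined by \eqref{eq:eq}, one for each $\vw\in\U\cap Z$, thus have the finite intersection property, and so have a common point. By convexity of $\U$ this point satisfies \eqref{eq:eq} for all $\vw\in\U$, as claimed.

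Write $\lambda=(\nu,\mu^1,\dots,\mu^N)$ and rescale $(\lambda,\sigma)$ by a positive number so that $\nu\in\{-1,0\}$. Then \ref{MP4} and \ref{MP5} hold. Steps (II) and (III) involve only neighborhoods of the optimal states, so they apply with $V_N:=\nu c_N+\mu^Ng_N+\sigma b$ and with $\lambda F+\sigma B$ in place of $\lambda F$. They give \ref{MP1} and \ref{MP3}, and show that the covector in the corollary equals $\sigma\D b(\op q_N,\op x_N)$, which vanishes on the tangent space of $M_{\mathrm{fin}}$. If $\nu$, the $\mu^t$ and the $(\zeta^t,\xi^t)$ were all zero, this covector would be zero. Surjectivity of $\D b$ would then force $\sigma=0$, contrary to $(\lambda,\sigma)\ne0$.\qed

\section{Proof of Fact \ref{fact}}\label{app:sep}

This is the usual nearest-point argument. The closure $K$ of $C+[0,\infty)^m$ is convex, contains $C$ and $[0,\infty)^m$, and contains no vector $<0$. Let $y_k$ be the point of $K$ nearest to $v_k:=-(1,\dots,1)^\top/k\notin K$, and put $\lambda_k:=(v_k-y_k)^\top/|v_k-y_k|$. The nearest-point property gives $\lambda_kz\le\lambda_ky_k\le\lambda_kv_k$ for all $z\in K$. Since $v_k\to0$, any cluster point $\lambda$ of the unit vectors $\lambda_k$ satisfies $\lambda z\le0$ on $K$, and in particular on $C$. Taking for $z$ the coordinate vectors gives $\lambda\le0$.\qed

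\begin{thebibliography}{99}

\bibitem{ACB}
M.~Assif P~K, D.~Chatterjee, and R.~Banavar,
\emph{A simple proof of the discrete time geometric Pontryagin maximum principle on smooth manifolds},
Automatica, 114 (2020); arXiv:1807.00698.

\bibitem{Blot}
J.~Blot,
\emph{On the multiplier rules},
Optimization, 65 (2016); arXiv:1409.2087.

\bibitem{Bol}
V.~G. Boltyanskii,
\emph{The method of tents in the theory of extremal problems},
Russian Math. Surveys, 30 (1975), no.~3, pp.~1--54.

\bibitem{BH}
A.~E. Bryson and Y.-C. Ho,
\emph{Applied Optimal Control},
Hemisphere, Washington, DC, 1975.

\bibitem{DH}
A.~Dom\'inguez Corella and O.~Hern\'andez-Lerma,
\emph{The maximum principle for discrete-time control systems and applications to dynamic games},
arXiv:2601.11395.

\bibitem{John}
F.~John,
\emph{Extremum problems with inequalities as subsidiary conditions},
in Studies and Essays Presented to R.~Courant on his 60th Birthday, Interscience, New York, 1948, pp.~187--204.

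\bibitem{KG}
R.~Kipka and R.~Gupta,
\emph{The discrete-time geometric maximum principle},
SIAM J. Control Optim., 57 (2019); arXiv:1707.03873. Theorem numbers refer to the arXiv version.

\bibitem{McS}
E.~J. McShane,
\emph{The Lagrange multiplier rule},
Amer. Math. Monthly, 80 (1973), pp.~922--925.

\bibitem{PC}
P.~Paruchuri and D.~Chatterjee,
\emph{Discrete time Pontryagin maximum principle for optimal control problems under state-action-frequency constraints},
arXiv:1708.04419.

\bibitem{PCB}
K.~S. Phogat, D.~Chatterjee, and R.~Banavar,
\emph{A discrete-time Pontryagin maximum principle on matrix Lie groups},
Automatica, 97 (2018); arXiv:1612.08022. Theorem numbers refer to the arXiv version.

\bibitem{Shv}
I.~Shvartsman,
\emph{Necessary optimality conditions in discrete nonsmooth optimal control},
J. Optim. Theory Appl., 153 (2012); doi:10.1007/s10957-011-9978-0.

\bibitem{TL}
B.~K. Tran and M.~Leok,
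\emph{A Type II Hamiltonian variational principle and adjoint systems for Lie groups},
arXiv:2311.03527.

\end{thebibliography}

\end{document}
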